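\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\tilde}{\widetilde}

\title[Stackelberg Equilibria with Probability Weighting: A Short Proof]
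{Stackelberg Equilibria in Insurance Markets with Probability Weighting: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the characterization, due to Andraos, Ghossoub, Li, and Shi, of Stackelberg equilibria between a risk-neutral insurer who chooses a distortion premium principle and a policyholder who minimizes a distortion risk measure. At any best response of the policyholder, the gap between the largest possible surplus and the insurer's profit is the sum of two integrals of nonnegative functions. The equilibria are the best responses at which both vanish. This describes all equilibria, almost everywhere on the loss axis, for any bounded nonnegative loss and any distortion function, provided that the insurer may price with the policyholder's own distortion. The original pointwise and quantile statements follow by a change of variable, under the regularity that their formulation uses: continuous distortions, and a continuous, strictly increasing loss distribution function with an absolutely continuous inverse.
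\end{abstract}

\maketitle

%=====================================================
\section{Introduction}\label{SecIntro}

A monopolistic insurer who announces a pricing rule must take into account how much coverage will be bought at those prices. This leads to a two-stage game, with the insurer as leader and the policyholder as follower. Its solutions are known as \emph{Stackelberg equilibria}, or \emph{Bowley optima}.

The concept goes back to \citet{Bowley}, and its use in insurance to \citet{CG}. \citet{CYZ} solve the game with distortion premia when the policyholder has a concave distortion function or minimizes Value-at-Risk. \citet{BG} show, for convex and comonotonic-additive risk measures, that equilibrium contracts are the efficient contracts that leave the buyer with no gain. \citet{GZ} study equilibria and their efficiency with several policyholders who use Choquet risk measures, and \citet{AGZ} allow for competing sellers. For one policyholder whose distortion function has arbitrary curvature, \citet[Theorem 3.9 and Corollary 3.10]{AGLS} give necessary and sufficient conditions on both the equilibrium indemnity and the equilibrium pricing distortion. Their proof passes to quantile functions, intersects two partitions of the unit interval into three sets, optimizes over the policyholder's ties, solves an auxiliary scalar problem, and establishes necessity by local perturbations.

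In this paper, we obtain their theorem from one identity. Consider a thin layer of the loss at level $y$. Let $A(y)$ be its value to the policyholder less its expected cost, let $B_g(y)$ be its value less its price under the pricing distortion $g$, and let $\kappa(y)\in[0,1]$ be the fraction insured. Whenever the policyholder responds optimally,
\[
\int A^+-\text{profit}=\int\big(A^+-A\kappa\big)+\int B_g^+ .
\]
The first term on the right is the surplus lost through inefficient coverage, and the second is the gain left to the policyholder. Both integrands are nonnegative, and the insurer can make both zero. Existence, necessity, sufficiency, and the equilibrium profit follow together (Theorem \ref{ThMain}).

The argument applies to any bounded nonnegative loss and needs no continuity of the distortions. It requires only that the policyholder's distortion be among those that the insurer may choose. Regularity enters when we restate the result in the form given by \citet{AGLS}, in Theorem \ref{ThQuantile} and Corollary \ref{CorIndemnity}. There we take the distortions to be continuous, and the loss distribution function to be continuous and strictly increasing with an absolutely continuous inverse. Two of these conditions are used but not listed in the original, and Remark \ref{RemReg} shows that neither of the two can be omitted.

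The ingredients of the proof are known. Working layer by layer, and the resulting solution of the policyholder's problem, is the marginal indemnification method of \citet{Assa} and \citet{ZWTA}. We reprove the little that we need of it. The principle that the leader captures the whole surplus is that of \citet{BG} and \citet{GZ}, and a leader who does so by imitating the follower's preferences appears in \citet{AB} and in the proof of Proposition 4.3 of \citet{AGLS}. A proof based on that principle would relate equilibria to efficient contracts, compute those contracts, and then look for all the prices that support them. Our contribution is to replace these three steps by the identity above, in which the term $\int B_g^+$ identifies the prices. The welfare statement then comes out as a consequence.

Section \ref{SecModel} sets up the market, and Section \ref{SecChar} states the characterization. Sections \ref{SecPO} and \ref{SecExa} apply it to efficiency and to three examples, and Section \ref{SecCon} concludes. The longer proofs are collected in Appendix \ref{AppProofs}.

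%=====================================================
\section{Problem Formulation}\label{SecModel}

The loss is a random variable $X$ on a probability space $(\Omega,\mathcal F,\p)$, with values in $[0,M]$. We write $F$ for its distribution function and $S(y):=\p(X>y)$ for its survival function. Also, $a^+:=\max(a,0)$, and ``a.e.'' refers to Lebesgue measure.

\subsection{Preferences}
A \emph{distortion function} is a non-decreasing map $D:[0,1]\to[0,1]$ with $D(0)=0$ and $D(1)=1$. Its conjugate is $\tilde D(t):=1-D(1-t)$. For a bounded random variable $Z$, set
\[
\rho_D(Z):=\int_0^\infty D\big(\p(Z>z)\big)\dd z+\int_{-\infty}^0\Big[D\big(\p(Z>z)\big)-1\Big]\dd z .
\]
Using $\p(Z\ge z)$ instead changes the integrands at only countably many points. We have $\rho_D(Z+c)=\rho_D(Z)+c$ for constants $c$, and $\rho_D=\E$ when $D$ is the identity. The policyholder has a distortion function $T$ and minimizes $\rho_T$.

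\subsection{Market Mechanisms and Contracts}
The admissible indemnities form the set
\[
\cI_L:=\big\{I:[0,M]\to[0,M]\ \big|\ I(0)=0,\ \ 0\le I(x)-I(y)\le x-y\ \text{ for } y\le x\big\}.
\]
Equivalently, $I(x)=\int_0^x\kappa(y)\dd y$ for a Borel function $\kappa:[0,M]\to[0,1]$. We call $\kappa$, which equals $I'$ a.e., the \emph{marginal indemnity}. The retention $x-I(x)$ is then also in $\cI_L$, with marginal $1-\kappa$.

A \emph{contract} is a pair $(I,\pi)\in\cI_L\times\R$, where $\pi$ is the premium. The two parties evaluate it by
\[
\rho^{Pol}(I,\pi):=\rho_T\big(X-I(X)\big)+\pi
\qquad\text{and}\qquad
V^{In}(I,\pi):=\pi-\E[I(X)].
\]

\begin{assumption}\label{AsPrices}
The insurer chooses a pricing distortion $g$ from a set $\cG$ of distortion functions that contains $T$.
\end{assumption}

This assumption is in force throughout. In \citet{AGLS}, $T$ is differentiable and $\cG$ consists of all differentiable distortion functions. A \emph{market mechanism} is a pair $(I,g)\in\cI_L\times\cG$. It induces the contract with premium $\rho_g(I(X))$, whose values we denote by $\rho^{Pol}(I,g)$ and $V^{In}(I,g)$.

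\subsection{A Sequential-Move Game}
We call $I$ a \emph{best response} to $g$ if it minimizes $\rho^{Pol}(\cdot,g)$ over $\cI_L$.

\begin{definition}\label{DefSE}
A market mechanism is a Stackelberg equilibrium if it maximizes $V^{In}(I,g)$ among all mechanisms $(I,g)$ in which $I$ is a best response to $g$.
\end{definition}

This is the definition used by \citet{AGLS}. It resolves the policyholder's ties in favor of the insurer.

%=====================================================
\section{Characterization of Stackelberg Equilibria}\label{SecChar}

For $y\in[0,M]$ and $g\in\cG$, define the bounded Borel functions
\[
A(y):=T(S(y))-S(y)
\qquad\text{and}\qquad
B_g(y):=T(S(y))-g(S(y)).
\]
Both stages of the game are settled by the following elementary fact. For $a\in\R$ and $k\in[0,1]$,
\begin{equation}\label{EqElem}
ak\le a^+,\ \text{ with equality if and only if $k=1$ when $a>0$ and $k=0$ when $a<0$.}
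\end{equation}

\subsection{The Policyholder's Problem}

\begin{lemma}\label{LemLayer}
For every distortion function $D$ and every $I\in\cI_L$ with marginal indemnity $\kappa$,
\[
\rho_D(I(X))=\int_0^M D(S(y))\,\kappa(y)\dd y .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{AppLayer}.
\end{proof}

Applying the lemma to the retention with $D=T$, and to the indemnity with $D=g$ and with $D$ the identity, gives
\begin{equation}\label{EqPayoffs}
\rho^{Pol}(I,g)=\rho_T(X)-\int_0^M B_g\,\kappa\dd y,
\qquad
V^{In}(I,g)=\int_0^M (A-B_g)\,\kappa\dd y .
\end{equation}

\begin{lemma}\label{LemBR}
An indemnity $I\in\cI_L$ is a best response to $g$ if and only if $B_g\kappa=B_g^+$ a.e.
\end{lemma}

\begin{proof}
The policyholder maximizes $\int B_g\kappa$. By \eqref{EqElem}, the integrand is at most $B_g^+$, and the choice $\kappa=\One_{\{B_g>0\}}$ attains this bound everywhere.
\end{proof}

\subsection{The Insurer's Problem}

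\begin{theorem}\label{ThMain}
Let $X$ be any loss with values in $[0,M]$, and let $T\in\cG$ be any distortion function. Stackelberg equilibria exist. A mechanism $(I,g)$ is one if and only if, for a.e.\ $y\in[0,M]$ and with $s=S(y)$:
\begin{enumerate}
\item $g(s)\ge T(s)$, with equality if $T(s)>s$;
\item $\kappa(y)=1$ if $T(s)>s$, and $\kappa(y)=0$ if $T(s)<s$ or $g(s)>T(s)$.
\end{enumerate}
In every equilibrium, the insurer's expected profit is $\int_0^M\big(T(S(y))-S(y)\big)^+\dd y$.
\end{theorem}

\begin{proof}
See Appendix \ref{AppMain}.
\end{proof}

Thus a layer whose probability the policyholder overweights is sold in full, at exactly its value to the policyholder. A layer whose probability is underweighted is not sold. Coverage is undetermined only where $g(s)=T(s)=s$.

We now express Theorem \ref{ThMain} in the variables of \citet{AGLS}.

\begin{assumption}\label{AsReg}
The function $F$ is continuous on $\R$ and strictly increasing on $[0,M]$, and its inverse $Q:[0,1]\to[0,M]$ is absolutely continuous. All members of $\cG$, including $T$, are continuous.
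\end{assumption}

Let $\cQ_L$ be the set of absolutely continuous functions $q$ on $[0,1]$ with $q(0)=0$ and $0\le q'\le Q'$ a.e. These are the quantile functions of admissible retentions. For $q\in\cQ_L$, put
\begin{align*}
\rho^{Pol}(q,g)&:=\int_0^1 q'(t)\,T(1-t)\dd t+\int_0^1\big(Q'(t)-q'(t)\big)\,g(1-t)\dd t,\\
V^{In}(q,g)&:=\int_0^1\big(Q'(t)-q'(t)\big)\,g(1-t)\dd t-\int_0^1\big(Q(t)-q(t)\big)\dd t .
\end{align*}
The insurer's problem in quantile form is
\begin{equation}\label{EqQProblem}
\max_{(q,g)\in\cQ_L\times\cG}V^{In}(q,g)
\quad\text{subject to}\quad
q\in\operatorname*{arg\,min}_{\bar q\in\cQ_L}\rho^{Pol}(\bar q,g).
\end{equation}
Below, an empty supremum is $0$ and an empty infimum is $1$.

\begin{theorem}[{\citealp[Theorem 3.9]{AGLS}}]\label{ThQuantile}
Under Assumption \ref{AsReg}, a pair $(q,g)\in\cQ_L\times\cG$ solves \eqref{EqQProblem} if and only if both of the following hold.
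\begin{enumerate}
\item For every $t\in[0,1]$,
\begin{equation}\label{EqConj}
\tilde g(t)=\tilde T(t)\ \text{ if }\tilde T(t)<t,
\qquad
\tilde g(t)\in\Big[\sup_{z<t}\tilde g(z),\,\tilde T(t)\Big]\ \text{ if }\tilde T(t)\ge t .
\end{equation}
\item For a.e.\ $t\in[0,1]$,
\begin{equation}\label{EqQ}
q'(t)=
\begin{cases}
0, & \tilde T(t)<t,\\
\text{any value in }[0,Q'(t)], & \tilde g(t)=\tilde T(t)=t,\\
Q'(t), & \tilde g(t)<\tilde T(t)=t,\ \text{ or }\ \tilde T(t)>t.
\end{cases}
\end{equation}
\end{enumerate}
The optimal value is $\int_0^1Q'(t)\big(t-\tilde T(t)\big)\One_{\{\tilde T(t)<t\}}\dd t$.
\end{theorem}

\begin{proof}
See Appendix \ref{AppQuantile}.
\end{proof}

\begin{corollary}[{\citealp[Corollary 3.10]{AGLS}}]\label{CorIndemnity}
Under Assumption \ref{AsReg}, a mechanism $(I,g)$ is a Stackelberg equilibrium if and only if both of the following hold.
\begin{enumerate}
\item For every $t\in[0,1]$, we have $g(t)=T(t)$ if $T(t)>t$, and $g(t)\in[T(t),\inf_{z>t}g(z)]$ if $T(t)\le t$.
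\item There is a measurable $\phi$, with $0\le\phi\le Q'$ a.e., such that for a.e.\ $y$ and with $s=S(y)$,
\[
\kappa(y)=
\begin{cases}
1, & T(s)>s,\\
1-\phi(F(y))\,F'(y), & g(s)=T(s)=s,\\
0, & g(s)>T(s)=s,\ \text{ or }\ T(s)<s.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix \ref{AppIndemnity}.
\end{proof}

\begin{remark}\label{RemReg}
Assumption \ref{AsReg} asks for nothing beyond what the original formulation uses. The distortions of \citet{AGLS} are differentiable, hence continuous. Their Assumption 3.1 lists only strict monotonicity of $F$, but they go on to use two further facts. The first is that $F(X)$ is uniform, which is equivalent to continuity of $F$. The second is their quantile formula for distortion premia, which for the identity distortion reads $\E[X]=\int_0^1(1-t)Q'(t)\dd t$. Since $\E[X]=\int_0^1(1-t)\dd Q(t)$, this forces $Q$ to be absolutely continuous.

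Neither condition can be removed from Theorem \ref{ThQuantile}. Take $T(t)=2t-t^2$, and let $\cG$ consist of the differentiable distortion functions.
\begin{enumerate}
\item Let $X$ be $0$ with probability $1/2$, and uniform on $[0,M]$ otherwise. Then $S\le1/2$. By Theorem \ref{ThMain}, full insurance forms an equilibrium with any $g\in\cG$ that agrees with $T$ on $[0,1/2]$. So \eqref{EqConj} is not necessary.
\item Let $Q$ be continuous and strictly increasing with $Q'=0$ a.e. The quantile formula for the profit returns $0$, whereas the equilibrium profit is $\int_0^M S(1-S)\dd y>0$.
\end{enumerate}
Theorem \ref{ThMain} gives the correct description in both cases.
\end{remark}

%=====================================================
\section{Pareto Efficiency of Stackelberg Equilibria}\label{SecPO}

A contract is \emph{Pareto optimal} if no other contract is at least as good for both parties and strictly better for one. The welfare results of \citet[Section 4]{AGLS}, which parallel those of \citet{BG} and \citet{GZ}, can be read off the proof of Theorem \ref{ThMain}. They do not need Assumption \ref{AsReg}.

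\begin{proposition}\label{PropPO}
A contract $(I,\pi)$ is induced by a Stackelberg equilibrium if and only if it is Pareto optimal and $\rho^{Pol}(I,\pi)=\rho_T(X)$.
\end{proposition}

\begin{proof}
See Appendix \ref{AppPO}.
\end{proof}

Since the equilibrium profit is nonnegative, neither party is worse off in equilibrium than without trade.

%=====================================================
\section{Examples}\label{SecExa}

Let $F$ be continuous, and strictly increasing on $[0,M]$ with inverse $Q$. Let $\cG$ contain all distortion functions. In each of the following cases, all treated by \citet{AGLS}, Theorem \ref{ThMain} reduces the problem to finding the sign of $A$.

\subsection{Full Insurance}
If $T(t)\ge t$ for all $t$, then $A\ge0$. Full insurance with $g=T$ is an equilibrium, and the profit is $\rho_T(X)-\E[X]$.

\subsection{Coverage Limits}
Value-at-Risk at level $\alpha\in(0,1)$ corresponds to the discontinuous distortion $T=\One_{(1-\alpha,1]}$. With $d=Q(\alpha)$, we have $A=F>0$ on $(0,d)$ and $A=-S<0$ on $(d,M)$. The only equilibrium indemnity is $I(x)=\min(x,d)$, and the profit is $\int_0^dF(y)\dd y$.

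\subsection{Deductibles}
Suppose that, for some $t_1\in(0,1)$, $T(t)>t$ on $(0,t_1)$ and $T(t)<t$ on $(t_1,1)$, as is typical of inverse-S-shaped weighting. With $d=Q(1-t_1)$, we have $A<0$ on $(0,d)$ and $A>0$ on $(d,M)$. The only equilibrium indemnity is $I(x)=(x-d)^+$.

%=====================================================
\section{Conclusion}\label{SecCon}

When the insurer may price with the policyholder's own distortion, its profit can fall short of the maximal surplus for only two reasons: coverage is inefficient, or some layers are priced below their value to the policyholder. The equilibria are the best responses at which neither happens, and this statement is the whole characterization. Regularity of the loss and of the distortions serves only to express it pointwise and in terms of quantiles.

%=====================================================
\appendix
\section{Proofs of Main Results}\label{AppProofs}

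The one result that we quote is the substitution rule \citep[Theorem 7.26 and the special case following it]{Rudin}. If $u:[a,b]\to\R$ is non-decreasing and absolutely continuous, and $h\ge0$ is Borel, then
\begin{equation}\label{EqSub}
\int_{u(a)}^{u(b)}h(z)\dd z=\int_a^b h(u(y))\,u'(y)\dd y .
\end{equation}

\subsection{Proof of Lemma \ref{LemLayer}}\label{AppLayer}
Since $0\le I(X)\le I(M)$, formula \eqref{EqSub} gives
\[
\rho_D(I(X))=\int_0^{I(M)}D\big(\p(I(X)>z)\big)\dd z=\int_0^M D\big(\p(I(X)>I(y))\big)\,I'(y)\dd y .
\]
If $y\in(0,M)$ and $I'(y)>0$, then $I(x)>I(y)$ exactly when $x>y$, because $I$ is non-decreasing. At such $y$, the probability in the last integral is $S(y)$. \qed

\subsection{Proof of Theorem \ref{ThMain}}\label{AppMain}
If $I$ is a best response to $g$, then \eqref{EqPayoffs} and Lemma \ref{LemBR} give
\begin{equation}\label{EqKey}
\int_0^M A^+\dd y-V^{In}(I,g)=\int_0^M\big(A^+-A\kappa\big)\dd y+\int_0^M B_g^+\dd y .
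\end{equation}
Both integrands on the right are nonnegative. Both vanish for $g=T$ and $\kappa=\One_{\{A>0\}}$, which is a best response because $B_T=0$. So equilibria exist, their profit is $\int A^+$, and they are exactly the best responses at which both integrands vanish a.e. By Lemma \ref{LemBR}, this means that
\begin{equation}\label{EqCond}
B_g\le0,\qquad B_g\kappa=0,\qquad A\kappa=A^+\qquad\text{a.e.}
\end{equation}
By \eqref{EqElem}, the last equation says that $\kappa=1$ where $A>0$ and $\kappa=0$ where $A<0$. The middle one says that $\kappa=0$ where $B_g\ne0$, and so it forces $B_g=0$ where $A>0$. Hence \eqref{EqCond} is equivalent to conditions (1) and (2). \qed

\subsection{Proof of Theorem \ref{ThQuantile}}\label{AppQuantile}
We substitute $y=Q(t)$ in Theorem \ref{ThMain}.

\medskip
\noindent\emph{Payoffs.}
Since $Q$ is absolutely continuous, $q\in\cQ_L$ if and only if $q(0)=0$ and $0\le q(t)-q(r)\le Q(t)-Q(r)$ for $r\le t$. So $I\mapsto q:=Q-I\circ Q$ is a bijection from $\cI_L$ onto $\cQ_L$, with inverse $I(x)=x-q(F(x))$. By \eqref{EqSub}, $I(Q(t))=\int_0^t\kappa(Q(r))Q'(r)\dd r$, whence
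\begin{equation}\label{EqDeriv}
Q'(t)-q'(t)=\kappa(Q(t))\,Q'(t)\quad\text{a.e.}
\end{equation}
Moreover,
\begin{equation}\label{EqDict}
S(Q(t))=1-t,\qquad A(Q(t))=t-\tilde T(t),\qquad B_g(Q(t))=\tilde g(t)-\tilde T(t).
\end{equation}
By Lemma \ref{LemLayer}, \eqref{EqSub}, and $\E[I(X)]=\int_0^1I(Q(t))\dd t$, the pairs $(q,g)$ and $(I,g)$ have the same payoffs. Thus $(q,g)$ solves \eqref{EqQProblem} if and only if $(I,g)$ is an equilibrium, and the optimal value is $\int_0^MA^+\dd y=\int_0^1(t-\tilde T(t))^+Q'(t)\dd t$.

\medskip
\noindent\emph{Prices.}
Condition (1) of Theorem \ref{ThMain} says that $B_g\le0$ and $A^+B_g=0$ a.e. As $A$ and $B_g$ are continuous, these relations hold a.e.\ if and only if they hold on all of $[0,M]$. By \eqref{EqDict}, this means that $\tilde g\le\tilde T$ on $[0,1]$, with equality where $\tilde T(t)<t$. That is \eqref{EqConj}, since $\sup_{z<t}\tilde g(z)\le\tilde g(t)$ holds for any distortion function.

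\medskip
\noindent\emph{Coverage.}
Taking $u=Q$ and $h=\One_N$ in \eqref{EqSub} shows that, for Borel $N\subseteq[0,M]$,
\begin{equation}\label{EqNull}
N\text{ is null}\iff Q(t)\notin N\ \text{ for a.e.\ $t$ with }Q'(t)>0 .
\end{equation}
So condition (2) of Theorem \ref{ThMain} holds for a.e.\ $y$ if and only if it holds at $y=Q(t)$ for a.e.\ $t$ with $Q'(t)>0$. At such $t$, by \eqref{EqDeriv}, $\kappa(Q(t))=1$ means $q'(t)=0$, and $\kappa(Q(t))=0$ means $q'(t)=Q'(t)$. Given \eqref{EqConj} and \eqref{EqDict}, these are the requirements in \eqref{EqQ}. At a.e.\ $t$ with $Q'(t)=0$ we have $q'(t)=0$, and \eqref{EqQ} holds automatically. \qed

\subsection{Proof of Corollary \ref{CorIndemnity}}\label{AppIndemnity}
Condition (1) is \eqref{EqConj} with $t$ replaced by $1-t$, so it is equivalent to condition (1) of Theorem \ref{ThMain}. Given this, the first and third lines of condition (2) are condition (2) of that theorem. The middle line is no restriction, because every $\kappa$ has that form with $\phi=q'$. Indeed, by \eqref{EqNull}, for a.e.\ $y$ the point $t=F(y)$ satisfies $0<Q'(t)<\infty$ and \eqref{EqDeriv}. Then $F'(y)=1/Q'(t)$, and $\kappa(y)=1-q'(t)F'(y)$. \qed

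\subsection{Proof of Proposition \ref{PropPO}}\label{AppPO}
By Lemma \ref{LemLayer}, the policyholder's gain $\rho_T(X)-\rho^{Pol}(I,\pi)$ equals $\rho_T(I(X))-\pi$, and the sum of this gain and $V^{In}(I,\pi)$ is $\int A\kappa$. The premium transfers gains one for one. A contract is therefore Pareto optimal if and only if this sum is maximal, that is, if and only if $A\kappa=A^+$ a.e.

By \eqref{EqCond}, an equilibrium contract is then Pareto optimal, and it gives the policyholder the gain $\int B_g\kappa=0$. Conversely, let $(I,\pi)$ be Pareto optimal with zero gain. Then $\pi=\rho_T(I(X))$, so the mechanism $(I,T)$ induces the contract, and this mechanism satisfies \eqref{EqCond}. \qed

%=====================================================
\end{document}
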